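\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,float,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Delay-Independent Asynchronous Best-Response Schemes\\ for Stochastic Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Shanbhag proved that randomized inexact proximal best-response (BR) play with delays at most $\tau$ converges almost surely to a connected set of Nash equilibria of a stochastic potential game. They require globally Lipschitz gradients and proximal weights exceeding a multiple of $\tau$ times the Lipschitz constants. We show that both requirements matter only in an arbitrarily small neighborhood of the equilibrium set. Elsewhere, continuity of the potential suffices. Consequently, if the proximal term $\|\cdot\|^2$ is replaced by $\|\cdot\|^q$ with $1<q<2$, all conclusions of their theorem hold for \emph{all} positive weights and \emph{all} bounded delays. Among proximal terms with concave derivative, we determine exactly which ones have this property. We then give a second scheme, in which a player adopts its response with probability proportional to its gain. It converges almost surely to the equilibrium set of every game with compact strategy sets and a continuous potential, with no smoothness, convexity or condition on the parameters. Both response rules are fixed in time and use no information about the delays.
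\end{abstract}

\section{Introduction}
In a potential game~\cite{MS}, one function records the effect of every unilateral deviation. Players who improve one at a time, using current information, therefore perform block coordinate descent (BCD) on that function. When rival strategies are observed with delay, an apparent improvement may raise the potential, and play may oscillate.

\medskip\noindent{\bf Motivation.} Lei and Shanbhag~\cite[Theorem~1]{LS} suppress such oscillations with a proximal term $\frac{\mu_i}{2}\|\cdot\|^2$. They assume that player $i$'s gradient is $L_i$-Lipschitz on the whole strategy space, that delays are at most $\tau$, and that
\begin{equation}\label{old}
\mu_i>\frac{L_i}{2}+\frac{\sqrt2\,\tau L_i}{2}\Big(\frac{L_i}{L_{\rm ave}}+\frac{L_{\rm ave}}{L_i}\Big),
\end{equation}
where $L_{\rm ave}$ is the mean of the $L_i$. They conclude that, almost surely, the BR residuals are square summable and the iterates approach a connected set of equilibria. To check \eqref{old}, a player needs the worst delay in the network and information on its rivals' payoffs. We ask whether one fixed response rule can succeed in all such games and under all bounded delays.

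\medskip\noindent{\bf Problems of interest.} Player $i\in\mathcal N\triangleq\{1,\dots,N\}$, $N\ge2$, chooses $x_i$ in a nonempty compact set $X_i\subset\mathbb R^{n_i}$ to minimize $f_i(x_i,x_{-i})\triangleq\E[\psi_i(x_i,x_{-i};\xi)]$. Throughout, there is a \emph{continuous} function $P$ on $X\triangleq\prod_iX_i$ such that
\[
f_i(z,x_{-i})-f_i(x)=P(z,x_{-i})-P(x)\qquad\text{for all } i\in\mathcal N,\ x\in X,\ z\in X_i .
\]
A Nash equilibrium (NE) is a point at which no player can lower its objective alone. The set $X^*$ of such points is compact and contains the minimizers of $P$. We treat two classes.

{\bf (P1)}: \emph{Player-wise convex games.} Each $X_i$ and each $f_i(\cdot,x_{-i})$ is convex. The potential may be nonconvex.

{\bf (P2)}: \emph{General continuous potential games.} Nothing further is assumed.

\medskip\noindent{\bf Prior research.}
\emph{(i) BR schemes.} Regularized Gauss--Seidel schemes for potential games were analyzed in~\cite{FPS}. Sampling and delays were added in~\cite{LS}, which is the work closest to ours. Xiao and Shanbhag~\cite{XS} recently obtained rates for Moreau-smoothed BR schemes in nonsmooth games.

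\emph{(ii) Asynchronous BCD.} Nonconvex analyses with a fixed stepsize bound it in terms of the delays and of Lipschitz constants valid along the entire path~\cite{BT,Davis,SHY,CFKS,UH}. A known delay bound can be avoided if the rule changes over time, through diminishing stepsizes, measured delays~\cite{Wu22}, or accumulated gradients~\cite{GT}. Fixed delay-independent parameters are available under contraction or convexity assumptions~\cite{BT,Wu23}, and have been reported for the different model of pure asynchronous SGD~\cite{ASGD}. We know of no earlier fixed response rule that is shown to converge for all games of~\cite{LS} and all bounded delays; see Table~\ref{tab}.

\emph{(iii) Sources of our tools.} Our Lyapunov function $W$ is of the kind used in~\cite{Davis,SHY,LS}. Nonquadratic costs to move appear in~\cite{AS}. Stable homogeneous systems of degree greater than one stay \emph{locally} stable under any bounded delay~\cite{AZ}; our subquadratic terms exploit the same local effect. Arguments based on favorable activation sequences are classical in finite games~\cite{Young} and for iterated function systems~\cite{BV}. Gain-dependent switching probabilities come from load balancing and routing~\cite{Ber,FV}, where~\cite{FV} ties the switching rate to the age of the information.

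\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|}\hline
Literature & Gradient regularity & Rule & Restriction on weights or stepsizes\\\hline
\cite{LS,Davis,SHY,CFKS,UH} & Lipschitz & fixed & delays and global Lipschitz constants\\
\cite{Wu22} & Lipschitz & uses measured delays & global Lipschitz constants\\
\cite{GT} & Lipschitz (unconstrained) & uses past gradients & none\\\hline
Corollary~\ref{cor-local} & Lipschitz near $X^*$ & that of \cite{LS} & $\mu_i>\tau L_i^*$, with $L_i^*$ local\\
Corollary~\ref{cor-free} & Lipschitz or H\"older near $X^*$ & fixed & none\\
Theorem~\ref{thm-coin} & none & fixed, randomized & none\\\hline
\end{tabular}
\caption{Delay-tolerant schemes for nonconvex potentials.}\label{tab}
\end{table}

\noindent{\bf Contributions.}
{\bf (i)} Theorem~\ref{thm-main} shows for (P1) that a condition at the equilibria implies global almost sure convergence. It contains \cite[Theorem~1]{LS} as a special case, and subquadratic proximal terms satisfy the condition for every $\tau$. Since descent can fail away from $X^*$, the proof studies the cluster set of the delayed iteration.
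{\bf (ii)} Theorem~\ref{thm-lower} shows that the condition is sharp up to an absolute constant and yields an exact description of the proximal terms that need no tuning.
{\bf (iii)} Theorem~\ref{thm-coin} treats (P2), allows pure best responses, and gives a nonasymptotic bound.

\medskip\noindent{\bf Notations.} Norms are Euclidean, $d(\cdot,\cdot)$ is the distance to a set, and ``a.s.'' means almost surely. We write $D_i$ for the diameter of $X_i$ and $\Delta\triangleq\max_XP-\min_XP$.

\section{Asynchronous Best-Response Schemes with Movement Costs}
This section concerns (P1). We state the scheme, collect the preliminary results, prove convergence, and then examine sharpness.

\subsection{Algorithm Design}
\begin{definition}
A movement cost $h(r)=\int_0^r\rho(s)\,ds$ is \emph{admissible} if $\rho$ is continuous, concave and strictly increasing on $[0,\infty)$, with $\rho(0)=0$. Its \emph{stiffness} is $\lim_{r\downarrow0}\rho(r)/r\in(0,\infty]$.
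\end{definition}
The cost $\mu r^2/2$ has stiffness $\mu$. For $c>0$ and $1<q<2$, the cost $cr^q$ has infinite stiffness. Player $i$ uses an admissible cost $h_i$ with derivative $\rho_i$ and stiffness $\mu_i$. Set $\gamma_i(r)\triangleq r\rho_i(r)$ and, for $y\in X$,
\begin{equation}\label{defs}
\begin{gathered}
F_i(z;y)\triangleq f_i(z,y_{-i})+h_i(\|z-y_i\|),\\
T_i(y)\triangleq\mathop{\rm argmin}_{z\in X_i}F_i(z;y),\qquad
g_i(y)\triangleq f_i(y)-\min_{z\in X_i}F_i(z;y).
\end{gathered}
\end{equation}
We call $g_i(y)\ge0$ the \emph{gain}. A point $z\in X_i$ is an \emph{$\eta$-response} to $y$ if $F_i(z;y)\le\min F_i(\cdot;y)+\eta$.

At time $k$, player $i$ sees $y^i(k)\triangleq(x_j(k-d_{ij}(k)))_{j\in\mathcal N}$. Here $d_{ii}(k)=0$, and $x(k)\triangleq x(0)$ for $k<0$.

\begin{algorithm}[H]
\caption{Asynchronous inexact BR scheme with movement costs}\label{alg1}
Choose $x(0)\in X$. For $k=0,1,\dots$:
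\begin{enumerate}
\item[(S.1)] A random player $i=i_k$ becomes active.
\item[(S.2)] It takes an $\eta_k$-response to $y^i(k)$ as $x_i(k+1)$. The other blocks are unchanged.
\end{enumerate}
\end{algorithm}
With quadratic costs this is Algorithm~1 of~\cite{LS}, with inexactness measured in value.

\subsection{Assumptions and Preliminary Results}
Let $\{\F_k\}$ be a filtration such that $x(k)$ and all $d_{ij}(k)$ are $\F_k$-measurable, while $i_k$ and $\eta_k\ge0$ are $\F_{k+1}$-measurable. The delays may thus depend on the past in any way.

\begin{assumption}[{\bf Activation, inexactness and delays}]\label{ass}
There are $p>0$ and an integer $\tau\ge1$ such that, a.s.,
(a) $\mathbb P(i_k=i\mid\F_k)\ge p$ for all $i,k$;
(b) $\sum_k\E[\eta_k\mid\F_k]<\infty$;
(c) $d_{ij}(k)\in\{0,\dots,\tau\}$ for all $i,j,k$.
\end{assumption}

We use two standard facts.
\begin{itemize}
\item[(F1)] (Conditional Borel--Cantelli lemma~\cite{Fr,RS}.) Let $Z_k\ge0$ be $\F_{k+1}$-measurable. Almost surely, $\sum_k\E[Z_k\mid\F_k]<\infty$ implies $\sum_kZ_k<\infty$. The converse holds a.s.\ if the $Z_k$ are uniformly bounded.
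\item[(F2)] (Robbins--Siegmund~\cite{RS}.) Let $Z_k,Y_k,e_k\ge0$ be adapted, with $\E[Z_{k+1}\mid\F_k]\le Z_k-Y_k+e_k$ and $\sum_ke_k<\infty$ a.s. Then $\sum_kY_k<\infty$ a.s.
\end{itemize}
In particular, $\sum_k\eta_k<\infty$ a.s. Put $m_i\triangleq\rho_i(D_i+1)-\rho_i(D_i)>0$ and $m\triangleq\min_im_i$.

\begin{lemma}\label{lem-basic}
Let $z$ be an $\eta$-response of player $i$ to $y\in X$, and let $s=\|z-y_i\|$.

\noindent(a) $F_i(\cdot;y)$ is $m_i$-strongly convex on $X_i$, the maps $T_i$ and $g_i$ are continuous, and
\[
\tfrac m2\|z-T_i(y)\|^2\le\eta,\qquad\tfrac m2\|y_i-T_i(y)\|^2\le g_i(y),\qquad\gamma_i(s)\ge ms^2 .
\]
(b) $g_i(y)=0$ if and only if $y_i$ minimizes $f_i(\cdot,y_{-i})$ on $X_i$.

\noindent(c) For every $t\in(0,1)$, $\;P(y)-P(z,y_{-i})\ge(1-t)^2\gamma_i(s)+tg_i(y)-\eta/t$.
\end{lemma}
\pf (a) By concavity, all difference quotients of $\rho_i$ on $[0,D_i]$ are at least $m_i$. Hence $\rho_i(r)\ge m_ir$, and $h_i(r)-m_ir^2/2$ is convex and nondecreasing on that interval. Composing with the norm gives strong convexity, and the three inequalities follow. Continuity follows from Berge's maximum theorem, since $F_i(z;y)-f_i(y)$ is continuous in $(z,y)$.

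(b) Let $R_i(y)\triangleq f_i(y)-\min_{X_i}f_i(\cdot,y_{-i})$. Moving a fraction $t$ of the way to a minimizer shows that
\begin{equation}\label{regret}
R_i(y)\ge g_i(y)\ge tR_i(y)-h_i(tD_i)\qquad\text{for all }t\in[0,1].
\end{equation}
The claim follows because $h_i(tD_i)=o(t)$.

(c) Let $G=P(y)-P(z,y_{-i})$. Compare $z$ with $(1-t)z+ty_i$. Convexity of $f_i(\cdot,y_{-i})$ and concavity of $\rho_i$ give
\[
tG+\eta\ge h_i(s)-h_i((1-t)s)\ge ts\,\rho_i((1-t)s)\ge t(1-t)\gamma_i(s).
\]
Thus $G\ge(1-t)\gamma_i(s)-\eta/t$. Also $G\ge g_i(y)-\eta\ge g_i(y)-\eta/t$. Average these two bounds with weights $1-t$ and $t$. \qed

\begin{remark}[{\bf Sample sizes}]\label{rem-sa}\rm
Suppose player $i$ can draw unbiased subgradients with second moment at most $M^2$. By~\cite{LSB}, $J$ projected stochastic subgradient steps on $F_i(\cdot;y)$, with stepsize $2/(m_i(l+1))$ at step $l$ and linearly weighted averaging, leave an expected error of at most $2(M+\rho_i(D_i))^2/(m_i(J+1))$. So Assumption~\ref{ass}(b) holds if each player takes $\lceil n^{1+\epsilon}\rceil$ steps at its $n$th activation, for some $\epsilon>0$. The schedule in~\cite{LS} has order $n^{2+2\epsilon}$.
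\end{remark}

We next measure the interaction between players. Let $u$ and $v$ be supported on distinct blocks $i$ and $j$, with $x,x+u,x+v\in X$, and put
\[
Q(x;u,v)\triangleq P(x+u+v)-P(x+u)-P(x+v)+P(x).
\]
\begin{definition}
The \emph{coupling index} $\kappa\in[0,\infty]$ is the infimum of all $c\ge0$ for which there is $\delta>0$ such that, for all $i\ne j$,
\begin{equation}\label{kappa}
|Q(x;u,v)|\le\frac c2\big(\gamma_i(\|u\|)+\gamma_j(\|v\|)\big)\quad\text{whenever}\quad d(x,X^*),\ \|u\|,\ \|v\|\le\delta .
\end{equation}
\end{definition}
The index involves only short steps near equilibria. Terms of $P$ that depend on one block, smooth or not, cancel in $Q$.

\subsection{Convergence Analysis}
\begin{theorem}[{\bf a local condition gives global a.s.\ convergence}]\label{thm-main}
Apply Algorithm~\ref{alg1} with admissible costs to (P1), and let Assumption~\ref{ass} hold. Then a.s.\ at least one cluster point of $\{x(k)\}$ is an NE. If $\tau\kappa<1$, then the following hold a.s.

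\noindent(a) {\bf (summability):} For every $i$, the series $\sum_kg_i(y^i(k))$, $\sum_k\|T_i(y^i(k))-x_i(k)\|^2$ and $\sum_k\|x(k+1)-x(k)\|^2$ converge.

\noindent(b) {\bf (cluster points):} Every cluster point of $\{x(k)\}$ is an NE.

\noindent(c) {\bf (connected limit set):} The set $X_c^*\subset X^*$ of cluster points is connected, and $d(x(k),X_c^*)\to0$.
\end{theorem}

The proof works with the recent history of play. A \emph{window} is a tuple $\bw=(w^0,\dots,w^\tau)\in X^{\tau+1}$ whose consecutive entries differ in at most one block. Windows form a compact metric space under the largest entrywise distance, and $\bx(k)\triangleq(x(k),\dots,x(k-\tau))$ is a window. Write $[x]\triangleq(x,\dots,x)$ and $K\triangleq\{[x]:x\in X^*\}$.

A \emph{view} of player $i$ in $\bw$ is a point $y$ with $y_j=w_j^{d_j}$, where $0\le d_j\le\tau$ and $d_i=0$. If $z$ is an $\eta$-response to such a view, then
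\[
\bw^+=\big((z,w^0_{-i}),w^0,\dots,w^{\tau-1}\big)
\]
is an \emph{$(i,\eta)$-successor} of $\bw$. It is \emph{exact} if $\eta=0$. Thus $\bx(k+1)$ is an $(i_k,\eta_k)$-successor of $\bx(k)$. With $c_a(\bw)\triangleq\sum_j\gamma_j(\|w_j^{a-1}-w_j^a\|)$, define the continuous functions
\[
C(\bw)\triangleq\sum_{a=1}^\tau c_a(\bw),\qquad
W(\bw)\triangleq P(w^0)+\frac1{2\tau}\sum_{a=1}^\tau(\tau+1-a)\,c_a(\bw).
\]
Note that $W(\bw)\ge P(w^0)$, that $W([x])=P(x)$, and that $C(\bw)>0$ unless $\bw$ is constant.

\begin{lemma}[{\bf descent near equilibria}]\label{lem-local}
Let $\bw^+$ be an $(i,\eta)$-successor of $\bw$, obtained from the view $y$.

\noindent(a) For each $r>0$ there is $r'\in(0,r]$ such that $d(\bw,K)\le r'$ and $\eta\le r'$ imply $d(\bw^+,K)\le r$.

\noindent(b) If $\tau\kappa<1$, there are constants $t,r_0>0$ such that $d(\bw,K)\le r_0$ and $\eta\le r_0$ imply
\begin{equation}\label{descent}
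W(\bw^+)\le W(\bw)-t\,g_i(y)-\frac t\tau\,C(\bw)+\frac\eta t .
\end{equation}
\end{lemma}
\pf (a) Let $\bw$ be within $r'$ of $[x^*]\in K$. Every view is then within $\sqrt Nr'$ of $x^*$. By Lemma~\ref{lem-basic}, $T_i(x^*)=x_i^*$ and
\[
\|z-x_i^*\|\le\sqrt{2\eta/m}+\|T_i(y)-T_i(x^*)\| .
\]
Since $T_i$ is uniformly continuous, the right side tends to zero with $r'$, uniformly in $x^*$ and $y$.

(b) Choose $t\in(0,1/4)$ with $c\triangleq(1-4t)/\tau>\kappa$, and choose $\delta$ as in \eqref{kappa}. Let $u$ be the step $z-w_i^0$ placed in block $i$, and let $s=\|u\|$. By the proof of (a), we can choose $r_0$ so that all views are within $\delta$ of $X^*$, while $s\le\delta$ and $\|w^{a-1}-w^a\|\le\delta$ for all $a$.

Write $y_j=w_j^{d_j}$ and define views $\zeta^a$ by $\zeta_j^a=w_j^{\min\{a,d_j\}}$. Then $\zeta^\tau=y$ and $\zeta^0=w^0$. Each $v^a\triangleq\zeta^{a-1}-\zeta^a$ is either zero, or equals $w^{a-1}-w^a$ and is supported on one block other than $i$. Telescoping and \eqref{kappa} give
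\[
\big[P(w^0+u)-P(w^0)\big]-\big[P(y+u)-P(y)\big]=\sum_{a=1}^\tau Q(\zeta^a;u,v^a)\le\frac c2\big(\tau\gamma_i(s)+C(\bw)\big).
\]
The definition of $W$ gives
\[
W(\bw^+)-W(\bw)=P(w^0+u)-P(w^0)+\tfrac12\gamma_i(s)-\tfrac1{2\tau}C(\bw).
\]
Combining these with Lemma~\ref{lem-basic}(c),
\[
W(\bw^+)-W(\bw)\le\Big[\frac12+\frac{1-4t}2-(1-t)^2\Big]\gamma_i(s)-\frac{2t}\tau C(\bw)-tg_i(y)+\frac\eta t .
\]
The bracket equals $-t^2$, so \eqref{descent} follows. \qed

Let $\Lambda$ be the nonempty compact set of cluster points of $\{\bx(k)\}$. An \emph{$i$-run} is a sequence $\bw(0),\bw(1),\dots$ in which each window is an exact $i$-successor of the previous one. The next lemma needs no condition on $\kappa$.

\begin{lemma}[{\bf structure of the cluster set}]\label{lem-cluster}
The following hold a.s.

\noindent(a) If $\bx(k)\to\bw$ along a subsequence on which $i_k=i$, then along a further subsequence $\bx(k+1)$ converges to an exact $i$-successor of $\bw$.

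\noindent(b) For every $\bw\in\Lambda$ and every $i$, some $i$-run starting at $\bw$ lies in $\Lambda$.

\noindent(c) There is $\bar x\in X^*$ with $[\bar x]\in\Lambda$ such that every run in $\Lambda$ satisfies $P(w^0(\tau))\ge P(\bar x)$.
\end{lemma}
\pf (a) Pass to a subsequence on which the delays are constant. Then use $\eta_k\to0$ and Lemma~\ref{lem-basic}(a).

(b) Fix a countable base of open sets of windows. For each base set $B$ and each $i$,
\[
\mathbb P(\bx(k)\in B,\ i_k=i\mid\F_k)\ge p\,\mathbf 1\{\bx(k)\in B\}.
\]
By (F1), outside one null set, every base set visited infinitely often is visited infinitely often with $i_k=i$, for each $i$. Hence every $\bw\in\Lambda$ is a limit of $\bx(k)$ along a subsequence with $i_k=i$. By (a), it has an exact $i$-successor in $\Lambda$. Iterating gives the run.

(c) Consider an $i$-run in $\Lambda$. For $n\ge\tau$, all entries of $\bw(n)$ have the same rival blocks, so the only view of player $i$ is $w^0(n)$. Therefore
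\begin{equation}\label{solo}
P(w^0(n+1))\le P(w^0(n))-g_i(w^0(n))\qquad(n\ge\tau).
\end{equation}
As $P$ is bounded, these gains tend to zero. By Lemma~\ref{lem-basic}(a), so do the steps. Any cluster point of the run is thus a constant window $[x]\in\Lambda$ with $P(x)\le P(w^0(\tau))$.

It follows that the compact set $\{x:[x]\in\Lambda\}$ is nonempty. Let $\bar x$ minimize $P$ on it. Then $P(w^0(\tau))\ge P(\bar x)$ for every run in $\Lambda$. For an $i$-run in $\Lambda$ starting at $[\bar x]$, inequality \eqref{solo} holds for all $n\ge0$, and so
\[
P(\bar x)\le P(w^0(\tau))\le P(\bar x)-g_i(\bar x).
\]
Thus $g_i(\bar x)=0$ for all $i$, and $\bar x\in X^*$. \qed

\noindent{\bf Proof of Theorem~\ref{thm-main}.} Fix a sample path on which Lemma~\ref{lem-cluster} holds and $\sum_k\eta_k<\infty$. The point $\bar x$ proves the first assertion.

Now let $\tau\kappa<1$. Applying Lemma~\ref{lem-local}(a) repeatedly, choose $r_1\in(0,r_0]$ such that any chain of at most $\tau+1$ exact successors starting within $r_1$ of $K$ stays within $r_0$ of $K$. We claim that
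\begin{equation}\label{trap}
d(\bx(k),K)\le r_1\qquad\text{for all large }k .
\end{equation}

Suppose not. Take $k_n\to\infty$ with $\bx(k_n)\to[\bar x]$ and $d(\bx(k_n),K)\le r_1$. Let $l_n$ be the first time after $k_n$ at which $d(\bx(l_n),K)>r_1$. For large $n$, inequality \eqref{descent} applies at times $k_n,\dots,l_n-1$. Hence
\[
W(\bx(l_n))\le W(\bx(k_n))+\frac1t\sum_{k\ge k_n}\eta_k\ \longrightarrow\ P(\bar x).
\]
Pass to a subsequence on which $i_{l_n-1}$ is constant and $\bx(l_n-1)$ converges to some $\mathbf v$. By Lemma~\ref{lem-cluster}(a), we may assume that $\bx(l_n)$ converges to an exact successor $\bw$ of $\mathbf v$. Then
\[
d(\mathbf v,K)\le r_1,\qquad\bw\in\Lambda\setminus K,\qquad W(\bw)\le P(\bar x).
\]

If $\bw$ is not constant, then $C(\bw)>0$, and we choose any player $i$. If $\bw=[x]$, then $x\notin X^*$, and we choose $i$ with $g_i(x)>0$. Take an $i$-run in $\Lambda$ starting at $\bw$. By the choice of $r_1$, the windows $\bw(0),\dots,\bw(\tau)$ are within $r_0$ of $K$. By \eqref{descent} with $\eta=0$, the function $W$ does not increase along them, and it decreases strictly at the first step. Thus
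\[
P(w^0(\tau))\le W(\bw(\tau))<W(\bw)\le P(\bar x).
\]
This contradicts Lemma~\ref{lem-cluster}(c) and proves \eqref{trap}.

(a) By \eqref{trap}, inequality \eqref{descent} holds at all large times. Since $W$ is bounded, both $\sum_kC(\bx(k))$ and $\sum_kg_{i_k}(y^{i_k}(k))$ are finite a.s. The gains lie in $[0,\Delta]$, and
\[
\E\big[g_{i_k}(y^{i_k}(k))\mid\F_k\big]\ge p\sum_ig_i(y^i(k)).
\]
So (F1) gives $\sum_kg_i(y^i(k))<\infty$ a.s.\ for every $i$. The other two series converge by Lemma~\ref{lem-basic}(a).

(b) By (a), $\|x(k)-y^i(k)\|\to0$ and $g_i(y^i(k))\to0$. Hence every $g_i$ vanishes at every cluster point, and Lemma~\ref{lem-basic}(b) applies.

(c) A bounded sequence approaches its set of cluster points. If its successive differences tend to zero, this set is connected, by Ostrowski's theorem~\cite{Os}. \qed

For $\nu\in(0,1]$, call the game \emph{$\nu$-regular near $X^*$} if there are constants $L_i^*$ such that, on some neighborhood of $X^*$ in $X$, each $f_i$ is differentiable in $x_i$ and
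\[
\|\nabla_{x_i}f_i(x_i,x_{-i})-\nabla_{x_i}f_i(x_i,x_{-i}')\|\le L_i^*\|x_{-i}-x_{-i}'\|^\nu .
\]
The next three corollaries are stated in the setting of Theorem~\ref{thm-main}.

\begin{corollary}[{\bf a local threshold}]\label{cor-local}
If the game is $1$-regular near $X^*$ and $\mu_i>\tau L_i^*$ for all $i$, then (a)--(c) of Theorem~\ref{thm-main} hold a.s.
\end{corollary}
\pf For small $\delta$, the mean value theorem in block $i$ gives $|Q(x;u,v)|\le L_i^*\|u\|\|v\|$. By symmetry, the same bound holds with $L_j^*$. Therefore $|Q|\le\frac12(L_i^*\|u\|^2+L_j^*\|v\|^2)$. Since $\gamma_i(r)/r^2\to\mu_i$ as $r\downarrow0$, we get $\kappa\le\max_iL_i^*/\mu_i<1/\tau$. \qed

This contains \cite[Theorem~1]{LS}. Indeed, \eqref{old} implies $\mu_i>\sqrt2\,\tau L_i$, and we may take $L_i^*=L_i$. Moreover, gradients are bounded by $M$ in~\cite{LS}, so an error $\varepsilon$ in the response gives $\eta\le(M+\mu_iD_i)\|\varepsilon\|$. Their error condition therefore implies Assumption~\ref{ass}(b).

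\begin{corollary}[{\bf no threshold}]\label{cor-free}
In each of the following cases, (a)--(c) of Theorem~\ref{thm-main} hold a.s.\ for every $\tau$.

\noindent(i) The game is $1$-regular near $X^*$ and all costs have infinite stiffness.

\noindent(ii) The game is $\nu$-regular near $X^*$ and $h_i(r)=c_ir^{q}$, with $1<q<1+\nu$ and arbitrary $c_i>0$.
\end{corollary}
\pf In both cases $\kappa=0$. For (i), use the preceding proof. For (ii), we have $\gamma_i(r)=qc_ir^q$, whereas $|Q|\le L_i^*\|u\|\|v\|^\nu\le L_i^*(\|u\|^{1+\nu}+\|v\|^{1+\nu})$. \qed

\begin{corollary}[{\bf a.s.\ rate}]\label{cor-rate}
Suppose $P$ is Lipschitz, $h_i(r)=c_ir^q$ with $1<q\le2$, and $\tau\kappa<1$. Then the Nash gap $R\triangleq\max_iR_i$ satisfies $\min_{l\le k}R(x(l))=o(k^{-(q-1)/q})$ a.s.
\end{corollary}
\pf Let $q'=q/(q-1)\ge2$. In \eqref{regret}, take $t=\epsilon R_i(y)^{1/(q-1)}$ with a sufficiently small constant $\epsilon>0$. This gives $g_i\ge\frac\epsilon2R_i^{q'}$ on $X$. Each $R_i$ is Lipschitz, and $\sum_k\|x(k)-y^i(k)\|^2<\infty$ by Theorem~\ref{thm-main}(a). Hence $\sum_kR(x(k))^{q'}<\infty$. The running minimum of a nonnegative summable sequence is $o(1/k)$. \qed

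\subsection{Sharpness of the Conditions}
\begin{theorem}[{\bf a.s.\ failure of convergence}]\label{thm-lower}
Let $h$ be admissible, $\tau\ge300$ and $\alpha\ge54/\tau$. Consider nine players with $X_i=[-1,1]$, $h_i=h$ and
\[
f_i(x)=P(x)=\alpha^{-1}h(\alpha|S(x)|),\qquad S(x)\triangleq x_1+\dots+x_9 .
\]
Let the $i_k$ be independent and uniform. There are deterministic delays at most $\tau$, and errors of size $O(k^{-2})$ in both distance and value, such that from any $x(0)$ Algorithm~\ref{alg1} a.s.\ has a cluster point outside $X^*$.
\end{theorem}
\pf The function $P$ is convex and continuously differentiable, and $X^*=\{x\in X:S(x)=0\}$. Phase $n\ge1$ consists of the times $(n-1)\tau\le k<n\tau$. During a phase, each player sees its rivals as they were at the start of that phase. Put $S_n=S(x(n\tau))$ and $\sigma_n=1/(2n^2)$.

All updates are exact, with one exception. If the last update of phase $n$ would leave $|S|<\sigma_n$, we shift the new strategy by $2\sigma_n\le1$ in a feasible direction. Thus $|S_n|\ge\sigma_n$ for all $n\ge1$. The errors are $O(k^{-2})$ in distance, and also in value because the functions $F_i(\cdot;y)$ are uniformly Lipschitz.

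Call a phase \emph{good} if each player is active in it at least $\tau/18$ times. These events are independent. By the Chernoff bound, each has probability at least $1-9e^{-\tau/72}\ge4/5$. We claim that
\begin{equation}\label{double}
\text{if phase $n+1$ is good and $|S_n|\le1/2$, then }|S_{n+1}|\ge2|S_n| .
\end{equation}

By symmetry, assume $S_n>0$. Player $i$ perceives the sum $v=S_n+x_i(k)-x_i(n\tau)$. If $v>0$, its unconstrained response lowers $x_i$ by the solution $s$ of $\rho(s)=\rho(\alpha(v-s))$. It therefore replaces $v$ by $v/(1+\alpha)$. The constrained response truncates this move at $x_i=-1$. So under exact updates $v$ stays in $(0,S_n]$, no player moves up, and players with $x_i(n\tau)\ge-1/2$ are never truncated.

There are at least four such players, since otherwise $S_n<3-6\cdot\frac12=0$. Each of them ends the phase with $v\le S_n/(1+\alpha\tau/18)\le S_n/4$, and so moves down by at least $3S_n/4$. Exact updates thus leave $S\le-2S_n$. No shift is made, because $2S_n\ge\sigma_{n+1}$. This proves \eqref{double}.

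For $2^j\le n<2^{j+1}$ we have $|S_n|>2^{-2j-3}$. If the next $2j+2$ phases are all good, then \eqref{double} forces $|S_l|>1/2$ for some $l\in[n,n+2j+2]$. Phases $2^j+1,\dots,2^{j+1}$ contain $\lfloor2^j/(2j+2)\rfloor$ disjoint stretches of that length. Since $2(4/5)^2>1$,
\[
\sum_j\Big\lfloor\frac{2^j}{2j+2}\Big\rfloor\Big(\frac45\Big)^{2j+2}=\infty .
\]
By the second Borel--Cantelli lemma, a.s.\ $|S_l|>1/2$ infinitely often. \qed

For quadratic $h$, this game has $\kappa=\alpha$. So the condition $\tau\kappa<1$ cannot be relaxed to $\tau\kappa\le54$.

Call a cost $h$ \emph{universal} for a subclass of (P1) if, with all $h_i=h$, Theorem~\ref{thm-main}(b) holds a.s.\ for every game in the subclass and every process satisfying Assumption~\ref{ass}.

\begin{corollary}[{\bf characterization of universal costs}]\label{cor-iff}
(i) An admissible cost is universal for potentials with Lipschitz gradient if and only if its stiffness is infinite.

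\noindent(ii) For $1<q\le2$, the cost $cr^q$ is universal for potentials with $\nu$-H\"older gradient if and only if $q<1+\nu$.

\noindent(iii) No admissible cost is universal for continuously differentiable potentials.
\end{corollary}
\pf Sufficiency is Corollary~\ref{cor-free}. In Theorem~\ref{thm-lower}, every partial derivative of $P$ equals ${\rm sign}(S)\rho(\alpha|S|)$. This function is always continuous. It is Lipschitz if the stiffness is finite, by concavity of $\rho$. It is $\nu$-H\"older on $X$ if $h(r)=cr^q$ with $q\ge1+\nu$. \qed

\begin{remark}[{\bf the role of random activation}]\label{rem-slow}\rm
Keep the nine players and the phases above, but take $P=LS^2/2$ with $7L\ge\rho(2)$, exact updates, and $x(0)=\mathbf 1\triangleq(1,\dots,1)$. In a phase starting at $\pm\mathbf 1$, an active player jumps to the opposite endpoint and stays there. A phase that activates everyone therefore maps $\pm\mathbf 1$ to $\mp\mathbf 1$.

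Under cyclic activation with $\tau\ge9$, this continues forever, so Corollary~\ref{cor-free} fails for that order. Under uniform sampling, a phase misses some player with probability at most $9(8/9)^\tau$. The oscillation then ends a.s.\ for costs of infinite stiffness, but its expected duration is at least exponential in $\tau$.
\end{remark}

\section{Nonsmooth and Nonconvex Potential Games}
By Corollary~\ref{cor-iff}(iii), no choice of admissible cost removes the need for regularity. We now remove it by randomizing the decision to move.

\subsection{Algorithm Design and Assumptions}
\begin{assumption}\label{ass2}
For each player, either $h_i\equiv0$, or $h_i$ is admissible and $X_i$ and all $f_i(\cdot,x_{-i})$ are convex.
\end{assumption}
The choice $h_i\equiv0$ gives pure best responses and is allowed in every game of class (P2). Define $F_i$, $g_i$ and $\eta$-responses as in \eqref{defs}. In both cases $g_i:X\to[0,\Delta]$ is continuous, and $X^*$ is the common zero set of the $g_i$.

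\begin{algorithm}[H]
\caption{Asynchronous inexact BR scheme with gain-proportional moves}\label{alg2}
Choose $x(0)\in X$ and any $\lambda_1,\dots,\lambda_N>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item[(S.1)] A random player $i=i_k$ becomes active.
\item[(S.2)] It computes an $\eta_k$-response $z_k$ to $y^i(k)$ and a number $\hat g_k\ge0$ with $|\hat g_k-g_i(y^i(k))|\le\eta_k$.
\item[(S.3)] With probability $\hat a_k\triangleq\min\{1/2,\hat g_k/\lambda_i\}$ it \emph{moves}: $x(k+1):=(z_k,x_{-i}(k))$. Otherwise $x(k+1):=x(k)$.
\end{enumerate}
\end{algorithm}
The probability in (S.3) is conditional on $\mathcal G_k\triangleq\F_k\vee\sigma(i_k,z_k,\hat g_k,\eta_k)$. The field $\F_{k+1}$ contains $\mathcal G_k$ and the outcome of the coin.

A convex player can obtain $z_k$ as in Remark~\ref{rem-sa}. For $\hat g_k$, it can take the positive part of a $J$-sample estimate of $f_i(y)-F_i(z_k;y)$ at $y=y^i(k)$. If the sampled payoffs have bounded variance, the expected error is $O(J^{-1/2})$, so $J=\lceil n^{2+\epsilon}\rceil$ at the $n$th activation suffices. A nonconvex player needs an approximate global solver for its own problem.

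\subsection{Convergence Analysis}
Define
\[
a_i(x)\triangleq\min\Big\{\frac12,\frac{g_i(x)}{\lambda_i}\Big\},\qquad A(x)\triangleq\max_ia_i(x),\qquad\lambda\triangleq\min_i\lambda_i,\qquad\beta\triangleq\frac{7\tau}{p\lambda}.
\]
The function $A$ is continuous and vanishes exactly on $X^*$. A move at time $k$ is a \emph{collision} if there was a move at one of the times $k-\tau,\dots,k-1$. Every other move is based on the current point $x(k)$.

\begin{theorem}[{\bf a.s.\ convergence for continuous potentials}]\label{thm-coin}
Apply Algorithm~\ref{alg2} to (P2), and let Assumptions~\ref{ass} and~\ref{ass2} hold.

\noindent(a) {\bf (summability):} $\sum_kA(x(k))^2<\infty$ a.s., and
\begin{equation}\label{bound}
\sum_{k=0}^\infty\E\big[A(x(k))^2\big]\le e^{2\beta\Delta}\Big(1+2\beta\sum_{k=0}^\infty\E[\eta_k]\Big).
\end{equation}
(b) {\bf (stale moves cease):} Almost surely, there are only finitely many collisions.

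\noindent(c) {\bf (convergence):} Almost surely, $d(x(k),X^*)\to0$ and $P(x(k))$ converges. If all costs are admissible, the set of cluster points is a.s.\ connected.
\end{theorem}
\pf We use a bounded exponential transform of a Lyapunov function. It limits the damage from a collision and magnifies the benefit of any other move.

Let $\bar A\triangleq\max_XA\le\Delta/\lambda$. Define adapted variables $b_k$ and $H_k$, starting from $b_0=H_0=0$. If there is no move at time $k$, set $b_{k+1}=\max\{b_k-1,0\}$ and $H_{k+1}=H_k$. If there is a move, set $b_{k+1}=\tau$ and
\[
H_{k+1}=\begin{cases}\max\{A(x(k)),A(x(k+1))\}&\text{if }b_k=0,\\ \bar A&\text{if }b_k\ge1.\end{cases}
\]
A move is a collision exactly when $b_k\ge1$. If $b_k=0$, all views equal $x(k)$. If $b_k\ge1$, then
\begin{equation}\label{H}
A(x(k))\le H_k\qquad\text{and}\qquad A(y^i(k))\le H_k\quad\text{for all }i .
\end{equation}
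This is clear if the last move was a collision. Otherwise, let that move occur at time $l$. Then $x(k),\dots,x(k-\tau)$ all belong to $\{x(l),x(l+1)\}$. These two points differ in at most one block, so every view is one of them, and \eqref{H} follows.

Now put
\[
V_k\triangleq\beta\big(P(x(k))-\min_XP\big)+3b_kH_k+3\tau\big(\bar A-A(x(k))\big),\qquad U_k\triangleq e^{-V_k}.
\]
Since $0\le V_k\le\beta\Delta+6\tau\bar A\le2\beta\Delta$, we have $e^{-2\beta\Delta}\le U_k\le1$. Also, by (S.2),
\begin{equation}\label{ahat}
|\hat a_k-a_{i_k}(y^{i_k}(k))|\le\eta_k/\lambda .
\end{equation}

\emph{Case $b_k\ge1$.} Without a move, $U_{k+1}=e^{3H_k}U_k$. With a move, we use only $U_{k+1}\ge0$. Since $1-a\ge e^{-2a}$ on $[0,1/2]$, relations \eqref{H} and \eqref{ahat} give
\begin{equation}\label{case1}
\E[U_{k+1}\mid\mathcal G_k]\ge U_ke^{3H_k-2\hat a_k}\ge U_k\big(1+H_k-2\eta_k/\lambda\big).
\end{equation}

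\emph{Case $b_k=0$.} Write $a=a_{i_k}(x(k))$ and $A=A(x(k))$. Without a move, $U_{k+1}=U_k$. With a move, $P$ falls by at least $g_{i_k}(x(k))-\eta_k\ge\lambda a-\eta_k$. Writing $A^+=A(x(k+1))$, we then have
\[
V_k-V_{k+1}\ge\beta(\lambda a-\eta_k)-3\tau\max\{A,A^+\}+3\tau(A^+-A)\ge\beta(\lambda a-\eta_k)-6\tau A .
\]
From \eqref{ahat} and $a\le A\le\frac12$ we get $\hat a_k\lambda a\ge\lambda a^2-\eta_k/2$ and $\hat a_kA\le A^2+\eta_k/(2\lambda)$. Using $e^s\ge1+s$, $\hat a_k\le\frac12$ and $3\tau/\lambda\le\beta$,
\[
\E[U_{k+1}\mid\mathcal G_k]\ge U_k\Big(1+\hat a_k\big[\beta(\lambda a-\eta_k)-6\tau A\big]\Big)\ge U_k\big(1+\beta\lambda a^2-6\tau A^2-2\beta\eta_k\big).
\]
By Assumption~\ref{ass}(a), $\E[a^2\mid\F_k]\ge pA^2$. Since $\beta\lambda p=7\tau$,
\begin{equation}\label{case2}
\E[U_{k+1}\mid\F_k]\ge U_k\big(1+\tau A^2-2\beta\,\E[\eta_k\mid\F_k]\big).
\end{equation}

Let $Y_k=H_k$ if $b_k\ge1$, and $Y_k=A(x(k))^2$ if $b_k=0$. In both cases $Y_k\ge A(x(k))^2$. Since $1/\lambda\le\beta$, inequalities \eqref{case1} and \eqref{case2} give
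\begin{equation}\label{super}
\E[1-U_{k+1}\mid\F_k]\le(1-U_k)-e^{-2\beta\Delta}Y_k+2\beta\,\E[\eta_k\mid\F_k].
\end{equation}

(a) By (F2), $\sum_kY_k<\infty$ a.s. Taking expectations in \eqref{super} and summing gives \eqref{bound}.

(b) By \eqref{H} and \eqref{ahat}, the probability of a collision at time $k$, given $\F_k$, is at most $Y_k+\E[\eta_k\mid\F_k]/\lambda$. This is a.s.\ summable, so (F1) applies.

(c) By (a), $A(x(k))\to0$, and compactness gives $d(x(k),X^*)\to0$. After the last collision, $P(x(k+1))\le P(x(k))+\eta_k$, so the potential converges. If all costs are admissible, Lemma~\ref{lem-basic}(a) gives, for all large $k$,
\[
\|x(k+1)-x(k)\|\le\sqrt{2g_{i_k}(x(k))/m}+\sqrt{2\eta_k/m}\ \longrightarrow\ 0 .
\]
Ostrowski's theorem completes the proof. \qed

If $\sum_k\E[\eta_k]<\infty$, then \eqref{bound} gives $\min_{l\le k}\E[A(x(l))]=O(k^{-1/2})$ for all choices of the $\lambda_i$. Tuning affects only the constant. For example, $e^{2\beta\Delta}\le e$ once $\lambda\ge14\tau\Delta/p$.

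\section{Applications}
\subsection{Congestion Control with Shared Capacities}
Coupled constraints are analyzed in~\cite{LS} only without delays, since an outdated view can leave a player with no feasible strategy. Theorem~\ref{thm-coin} allows an exact penalty, which avoids this difficulty for link capacities. Let $X_i=[0,\bar x_i]$, and impose $Bx\le c$, where $B$ is a $0$--$1$ routing matrix and $c\ge0$. A generalized NE is a feasible point at which no player gains by a feasible deviation.

\begin{corollary}
Suppose each $f_i(\cdot,x_{-i})$ is convex and $M$-Lipschitz, for all $x\in X$. Add $(M+1)\sum_l\max\{(Bx)_l-c_l,0\}$ to every objective and apply Algorithm~\ref{alg2} under Assumptions~\ref{ass} and~\ref{ass2}. Then a.s.\ every cluster point is a generalized NE.
\end{corollary}
\pf The penalized game has a continuous potential, so by Theorem~\ref{thm-coin} it suffices to examine its equilibria. If $(Bx)_l>c_l$, some user of link $l$ has $x_i>0$. Lowering $x_i$ by a small $\epsilon$ saves at least $(M+1)\epsilon$ in penalty and costs at most $M\epsilon$. So every NE of the penalized game is feasible. The penalty vanishes on feasible deviations, so such a point is a generalized NE. \qed

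\subsection{Games with Misspecified Parameters}
Suppose $f_i=f_i(\cdot\,;\theta^*)$, and player $i$ responds using an $\F_k$-measurable estimate $\theta_i(k)$ in place of $\theta^*$.

\begin{corollary}
Suppose $f_i(\cdot,x_{-i};\theta)-f_i(\cdot,x_{-i};\theta^*)$ is $L_\theta\|\theta-\theta^*\|$-Lipschitz on $X_i$ for all $i$, $x_{-i}$ and $\theta$. If $\sum_k\|\theta_i(k)-\theta^*\|^2<\infty$ a.s.\ for all $i$, then Theorem~\ref{thm-main} and Corollaries~\ref{cor-local}--\ref{cor-rate} remain valid for the true game.
\end{corollary}
\pf Let $e=L_\theta\max_i\|\theta_i(k)-\theta^*\|$. Let $z$ be an $\eta$-response for the estimated objective, and let $\eta'$ be its optimality gap for the true one. By Lemma~\ref{lem-basic}(a),
\[
\eta'\le\eta+e\|z-T_i(y)\|\le\eta+e\sqrt{2\eta'/m}\le\eta+\eta'/2+e^2/m .
\]
Hence $\eta'\le2\eta+2e^2/m$, and Assumption~\ref{ass}(b) holds for the true game. \qed

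\section{Concluding Remarks}
With random activation, the delay restriction in proximal BR schemes is needed only at the equilibria. In smooth games, an admissible cost removes it exactly when its stiffness is infinite. Gain-proportional moves also remove the need for smoothness and convexity.

Three limitations remain. The delays must be bounded, although the bound need not be known. As in~\cite{LS}, convergence is to a set of equilibria rather than to one point. Finally, Remark~\ref{rem-slow} shows that untuned weights can produce a transient exponential in $\tau$, so an estimate of the delay is still useful for speed.

\begin{thebibliography}{99}
\bibitem{Fr} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann.\ Probab.} 1, 1973.
\end{thebibliography}

\end{document}
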